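# The Exact Limit of Clearing by Turns in Networked Microfinance Economies

Claude

*Autonomous unpublished manuscript*

## Abstract

Irfan and Ortiz predict the effects of interventions in a microfinance market by letting each lender, in turn, set the interest rate that clears its supply. They argue that this algorithm converges when the villages' diversification parameter satisfies $\lambda\le 1/(2+\log T_{\max})$, where $T_{\max}$ is the largest supply. We show that the constant $2$ can be lowered to $3/2$ and no further. For $0<\lambda\le 1/(3/2+\log T_{\max})$, exact clearing turns converge to an equilibrium on every network, in any order in which every lender keeps moving. A new proof is needed even in the original range, because the monotonicity lemma behind the original proof fails for two lenders and one village. Conversely, for every constant in $(1,3/2)$ and every $M$, we construct a market and a numbering of its lenders on which the algorithm oscillates forever from its own starting point. This market has an equilibrium, yet every round ends with some lender facing a demand of more than $M$ times its supply.

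## 1 Introduction

A microfinance institution (MFI) that does not seek profit has a natural way to choose its interest rate: it charges the rate at which villages want to borrow exactly what it has to lend. When several MFIs serve the same villages, each such decision upsets the others. One may hope that the market settles if the MFIs keep taking turns. Irfan and Ortiz [1] build their framework of causal strategic inference on this process (see also [2]). It is both their proof that an equilibrium exists and their tool for predicting the effect of a closure or a subsidy.

Their guarantee ties the villages' taste for diversified loans, $\lambda$, to the largest supply in the market through the condition
$$\lambda\le \frac{1}{c+\log T_{\max}},\qquad c=2 .$$
A subsidy can increase $T_{\max}$, so an intervention can itself take a market outside this condition. How much of the condition does the algorithm need?

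We show that the answer is exactly $c=3/2$. At this value the algorithm converges on every network (Theorem 4.2). For each smaller $c>1$, there is a market, with a suitable numbering of its MFIs, on which no round ends even approximately in equilibrium (Theorem 5.4). That market is run in plain round-robin order, with exact turns, current information, and the initial rates prescribed in [1].

We first place these results in context and recall the model. We then prove convergence, construct the oscillating market, and return to policy experiments. Every proof that is sketched in the main text is given in full in the Appendix.

## 2 Price Adjustment Beyond Substitutes

**Substitutes and Complements.** Hold a village's marginal value of money fixed. The condition above then says that any loan no larger than $T_{\max}$ has price elasticity at least $c-1$. For $c=2$, such loans are gross substitutes: a higher rate at one MFI cannot reduce demand at another. For $c<2$, a higher rate can drain a village's budget and reduce its other loans. We show that the algorithm tolerates this effect down to elasticity $1/2$.

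**Review of Literature.** Clearing by turns is a nonlinear Gauss–Seidel iteration, and its analysis under substitutability goes back to Rheinboldt [3]. Dvijotham, Rabani, and Schulman [4] prove fast convergence of clearing updates in Fisher markets with CES utilities in the substitutes range. Closest to our positive result, Cheung, Cole, and Rastogi [5] prove convergence of damped price updates in markets with complements, including CES utilities with elasticity of substitution between $1/2$ and $1$. The number $1/2$ thus already appears in their work as a sufficient bound.

Both [4] and [5] use the response of demand when all prices are multiplied by a common factor. That argument does not carry over, because here every village subtracts its own rate of return from the prices. In addition, demand can exceed supply during a run, and the elasticity can then fall to zero. We instead apply a law-of-demand inequality, in the spirit of Mitjushin and Polterovich [6], to the smallest box containing the limit points of a run. Arguing with boxes is standard for asynchronous iterations [7].

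On the negative side, Chazan and Miranker [8] make linear iterations diverge by choosing the schedule and the delays adversarially. Round-robin updating with current information offers no such freedom. In CES Fisher markets, it even performs coordinate descent on a convex function [4]. Our example therefore has to create its own delays out of villages. Using small submarkets as circuit elements is familiar from hardness proofs, such as that of Chen, Paparas, and Yannakakis [9]. Here the circuit governs the path of an algorithm, whereas there it governs the set of equilibria.

## 3 The Model of Microfinance Markets

We use the model of [1]. MFI $i$ has supply $T_i>1$ and serves a nonempty set $V_i$ of villages. Village $j$ has endowment $d_j>0$, rate of revenue generation $e_j\ge1$, and a nonempty set $B_j$ of MFIs. Given interest rates $r_i$, it solves
$$\max_{\mathbf x_j\ge0}\ \sum_{i\in B_j}\bigl(x_{j,i}-\lambda x_{j,i}\log x_{j,i}\bigr)\quad\text{subject to}\quad\sum_{i\in B_j}x_{j,i}(1+r_i-e_j)\le d_j. \tag{$P_V$}$$
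At an *equilibrium point*, the rates are nonnegative, every village solves $(P_V)$, and $\sum_{j\in V_i}x_{j,i}\le T_i$ for every $i$, with equality if $r_i>0$. Let $e^i_{\max}=\max_{j\in V_i}e_j$. Logarithms are natural, and $\mathrm e$ is their base.

**Algorithm 1** (from [1]).

1. Set $r_i=e^i_{\max}-1$ for every $i$.
2. In each *round*, give the MFIs one *turn* each, in the order of their numbering. In its turn, MFI $i$ sets $r_i$ so that $\sum_{j\in V_i}x_{j,i}=T_i$, with the other rates held fixed.
3. Stop after a round in which no rate changes.

**Assumption $(A_c)$.** For a given $c>1$, we have $0<\lambda\le1/(c+\log T_{\max})$.

For $\lambda>0$, Assumption 3.1 of [1] is $(A_2)$.

### 3.1 Basic Properties

From now on, we measure loans, supplies, and endowments in units of $S=\mathrm e^{1/\lambda-1}$. The objective of $(P_V)$ becomes a positive multiple of $\sum_i(x_{j,i}-x_{j,i}\log x_{j,i})$, and $(A_c)$ becomes
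$$T_i\le\mathrm e^{1-c}<1\qquad\text{for all } i. \tag{1}$$
Call $p_i=1+r_i$ the *price* of MFI $i$, and put $q_{j,i}=p_i-e_j$. We consider only *admissible* prices, meaning $p_i\ge e^i_{\max}$ for all $i$. The first two properties essentially restate Lemmas 4.1 and 4.2 of [1].

**Property 3.1.** *The best response of village $j$ is $x_{j,i}=\mathrm e^{-\beta_jq_{j,i}}$. Here $\beta_j=0$ if $\sum_iq_{j,i}\le d_j$, and otherwise $\beta_j>0$ is the unique solution of $\sum_iq_{j,i}\mathrm e^{-\beta_jq_{j,i}}=d_j$. The best response is continuous in the prices.*

*Proof.* These are the optimality conditions of a strictly concave program. The optimum lies in $[0,1]^{B_j}$. Since $d_j>0$, the feasible part of this cube varies continuously with the prices, so the unique optimum does too. $\square$

**Property 3.2.** *Under $(A_c)$, fix admissible prices for all MFIs but $i$. Exactly one admissible $p_i$ clears the supply of $i$. Demand exceeds supply below this price and falls short above it. The price is continuous in the other prices, and*
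$$e^i_{\max}<p_i\le e^i_{\max}+\textstyle\sum_{j\in V_i}d_j/T_i .$$

*Proof.* Suppose that $x_{j,i}<1$, so the budget of $j$ is tight. If $p_i$ rose and $x_{j,i}$ did not fall, then $\beta_j$ would fall. No loan would shrink, and spending on $i$ would grow, violating the budget. Hence $x_{j,i}$ is nonincreasing in $p_i$, and strictly decreasing once it is below $1$. Total demand is at least $1>T_i$ at $p_i=e^i_{\max}$, and at most $\sum_jd_j/(p_i-e^i_{\max})$ at higher prices. This gives existence, uniqueness, the signs, and the bounds. Continuity follows from uniqueness and Property 3.1. $\square$

**Property 3.3.** *Under $(A_c)$, for any $c>1$, an equilibrium point exists.*

*Proof.* Apply Brouwer's theorem to the map that replaces every price by its clearing price, on the closed box given by Property 3.2. $\square$

### 3.2 Interest Rates Can Fall

The convergence proof in [1] rests on its Lemma 4.3, which says that once an MFI has raised its rate, no other MFI will lower its own. That statement is false.

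**Property 3.4.** *In a market with one village and two MFIs of equal supply that satisfies $(A_2)$, Algorithm 1 raises both rates in the first round and lowers $r_1$ in the second.*

*Proof.* Drop the village index, and let $T$ be the common supply. Initially $q_1=q_2=0$. The first turn sets $q_1=d/T$. The second sets $q_2>0$, with $x_2=T$. Now $q_1x_1\le d-q_2T<d$, so $x_1<T$, and MFI 1 must lower its rate. $\square$

By continuity, the same happens from slightly higher initial rates. The proof in [1] uses the bound $x_{j,i}\le T_{\max}$ while MFI $i$ is still raising its rate, and the bound need not hold at that time.

## 4 Convergence of the Computational Scheme

We analyze a process more general than Algorithm 1. A *fair run* starts at any admissible prices and gives every MFI infinitely many turns. The moving MFI may clear its supply against outdated prices of the others, provided that the dates of the prices used tend to infinity. This includes simultaneous updates. We view a terminated run as repeating its last round forever.

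Let $\phi(t)=t\mathrm e^{-t}$, so that a tight budget reads $\sum_i\phi(\beta_jq_{j,i})=\beta_jd_j$. The constant $3/2$ comes from the following inequality. The lemma allows $t'<1/2$, which lets us handle demands that exceed supply.

**Lemma 4.1.** *Let $a,b\ge1/2$ and $0<\omega\le1$. If $a\le t\le b/\omega$ and $\omega a\le t'\le b$, then*
$$\phi(t)-\phi(t')/\omega\ \le\ b\,(\mathrm e^{-a}-\mathrm e^{-b}),$$
*and the inequality is strict if $\omega<1$.*

*Proof Sketch.* Move $t'$ and $\omega$ to extreme values. The critical case reduces to $\sinh z>z$ for $z>0$. See Appendix A.1. $\square$

**Theorem 4.2.** *Under $(A_{3/2})$, every fair run converges to an equilibrium point. In particular, Algorithm 1 does.*

*Proof.* The *snapshot* of a turn consists of the mover's new price and the other prices it used. By Property 3.2, the snapshots are bounded. At a snapshot of MFI $i$, condition (1) gives
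$$\sum_{j\in V_i}\mathrm e^{-\beta_jq_{j,i}}=T_i,\qquad \beta_jq_{j,i}\ge\tfrac12\quad(j\in V_i). \tag{2}$$
At these snapshots, the budget of each $j\in V_i$ is therefore tight, and $\beta_j$ is bounded away from zero. Also $\beta_j\le|B_j|/d_j$, because $\phi\le1$.

Let $p_i^-$ and $p_i^+$ be the lower and upper limits of $p_i$ along the run, and put $q^\pm_{j,i}=p^\pm_i-e_j$. Let $\beta_j^-$ and $\beta_j^+$ be the lower and upper limits of $\beta_j$ over the snapshots of MFIs in $B_j$. Define
$$a_{j,i}=\beta_j^+q^-_{j,i},\qquad b_{j,i}=\max\{\beta_j^-q^+_{j,i},\tfrac12\},\qquad E_j=\sum_{i\in B_j}(p_i^+-p_i^-)\bigl(\mathrm e^{-a_{j,i}}-\mathrm e^{-b_{j,i}}\bigr).$$

*MFI side.* Apply (2) along turns of $i$ at which $p_i\to p_i^-$. This gives $a_{j,i}\ge1/2$ and $\sum_j\mathrm e^{-a_{j,i}}\le T_i$. Along turns at which $p_i\to p_i^+$, it gives $T_i\le\sum_j\mathrm e^{-b_{j,i}}$. Multiplying by $p_i^+-p_i^-$ and summing over $i$ yields
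$$\sum_jE_j\le0. \tag{3}$$

*Village side.* Fix a village, drop its index, and put $\omega=\beta^-/\beta^+$. Take convergent sequences of snapshots along which $\beta\to\beta^+$ and $\beta\to\beta^-$, respectively. Their limits give numbers $t_i\in[a_i,b_i/\omega]$ and $t_i'\in[\omega a_i,b_i]$ with
$$\sum_i\phi(t_i)=\beta^+d,\qquad\sum_i\phi(t_i')=\beta^-d .$$
Summing Lemma 4.1 over $i$ gives
$$X:=\sum_ib_i(\mathrm e^{-a_i}-\mathrm e^{-b_i})\ge0,\qquad\text{with } X>0\text{ if }\omega<1. \tag{4}$$
If $b_i=\beta^-q_i^+$, then $\beta^-(p_i^+-p_i^-)=b_i-\omega a_i$. Otherwise $\beta^-(p_i^+-p_i^-)<b_i-\omega a_i$ and $b_i=1/2\le a_i$, so that $\mathrm e^{-a_i}-\mathrm e^{-b_i}\le0$. Combining the two cases,
$$\beta^-E\ \ge\ \sum_i(b_i-\omega a_i)(\mathrm e^{-a_i}-\mathrm e^{-b_i})=(1-\omega)X+\omega\sum_i(b_i-a_i)(\mathrm e^{-a_i}-\mathrm e^{-b_i}).$$

Every term in the last expression is nonnegative. By (3), all these terms vanish, for every village. Thus $a_i=b_i$ for all $i$, so $X=0$, and (4) forces $\omega=1$. Now $\beta^-q_i^+\le b_i=a_i=\beta^-q_i^-$, which gives $p_i^+=p_i^-$.

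The prices therefore converge. By (2) and continuity of demand, their limit clears every supply. $\square$

## 5 A Market That Never Settles

Consider a village with one large loan, of elasticity $\theta<1/2$, and many small loans. When the large lender changes its rate, the small lenders slowly move the other way. If the large lender waits until they have finished, its reply reverses its first move and magnifies it by a factor close to $(1-\theta)/\theta>1$.

Algorithm 1 does not let it wait. We therefore add two MFIs that hold its rate in place, and a chain of MFIs that releases it after a delay. We describe the intended behavior first and then build villages that produce it.

### 5.1 The Intended Dynamics

Prices will have the form $p_i=P_i+\alpha y_i$, where $P_i$ is a fixed *base price* and $\alpha>0$ is small. We use the same symbol for an MFI and for its coordinate $y_i$. Each MFI has a *floor* $\underline y_i$ and a *rule* $R_i(y)$. The table lists the MFIs in the order of their turns.

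| MFIs | Role | Floor | Rule |
|---|---|---|---|
| $o_\Pi,\dots,o_1$ | observers | $-3$ | $o_{k-1}$, where $o_0:=v$ |
| $\ell_D,\dots,\ell_1$ | delay chain | $0$ | $A\ell_{k-1}-1$, where $\ell_0:=u_1+g$ |
| $u_1,\dots,u_N$ | small lenders | $-g$ | $(1-\rho)\bar u_{-i}-\rho gv$ |
| $v$ | large lender | $-1$ | $\operatorname{median}(w^-,w^+,h\bar u)$ |
| $w^-$ | lower stop | $-1$ | $\min(v,\ell_D-2)$ |
| $w^+$ | upper stop | $-1$ | $\max(v,\ell_D-2)$ |

Here $\bar u$ is the mean of $u_1,\dots,u_N$, and $\bar u_{-i}$ is their mean without $u_i$. The observers play no part in the oscillation. They serve to turn it into a large imbalance of demand.

An *$\varepsilon$-run* starts at $\underline y$. Each of its turns sets $y_i$ to a value that is at least $\underline y_i$ and within $\varepsilon$ of $\max\{\underline y_i,R_i(y)\}$.

**Lemma 5.1.** *Let $N\ge2$, $0<\rho<1$, and $g,h>0$ with $gh>1$. There are $D$, $\Pi$, $A\ge2$, $Y$, and $\varepsilon>0$ such that every $\varepsilon$-run*

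1. *stays in the box $K=\prod_i[\underline y_i,Y]$;*
2. *has $v<-1/2$ infinitely often and $v>1/2$ infinitely often;*
3. *ends every round with $o_{k-1}-o_k\ge1$ for some $k$.*

*Proof Sketch.* The exact run is periodic. At the end of each period the floors erase all small errors, so errors cannot accumulate. See Appendix A.2. $\square$

### 5.2 Three Kinds of Villages

Every village below solves $(P_V)$. The kinds differ only in $B_j$, $e_j$, and $d_j$. For now $e_j$ may be any real number, since adding a constant to all $e_j$ and all prices changes nothing.

A *linear village* has a fixed $e_j$ below the base prices of its MFIs, and a parameter $\beta>0$. Put $t_i=\beta(P_i-e_j)$ and $\bar x_i=\mathrm e^{-t_i}$. Its endowment is $d_j=\sum_i(P_i-e_j)\bar x_i$.

A *switch* of capacity $f$ has two MFIs with a common base price $P$. With $t=\log(1/\alpha)$, it has $e_j=P-\alpha t/\gamma$ and $d_j=f\alpha^2t/\gamma$. All switches use the same $\gamma>0$, and we write $s(z)=1/(1+\mathrm e^{-\gamma z})$.

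A *floor village* has a single MFI $i$, with $e_j=P_i+\alpha\underline y_i$ and $d_j=\alpha^3$.

**Lemma 5.2.** *As $\alpha\to0$ with the other parameters fixed, the following hold uniformly for $y\in K$.*

*(a) A linear village demands $\bar x_i+\alpha\kappa_i\,(G_i(y)-y_i)+O(\alpha^2)$ from MFI $i$, where*
$$G_i(y)=\frac{t_i\sum_{k\ne i}\bar x_k(t_k-1)y_k}{Z_i},\qquad\kappa_i=\frac{\beta\bar x_iZ_i}{\sum_k\bar x_kt_k^2},\qquad Z_i=\bar x_it_i+\sum_{k\ne i}\bar x_kt_k^2 .$$

*(b) A switch on MFIs $i$ and $k$ demands $\alpha f\,s(y_k-y_i)+o(\alpha)$ from $i$.*

*(c) A floor village demands at most $\alpha^2/\varepsilon$ when $y_i\ge\underline y_i+\varepsilon$.*

*Proof.* (a) At the base prices, the village's multiplier is $\beta$. By the implicit function theorem, it is smooth nearby. Differentiating the budget equation gives
$$\mathrm d\beta=\beta^2\,\frac{\sum_k\bar x_k(1-t_k)\,\mathrm dq_k}{\sum_k\bar x_kt_k^2}.$$
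Substitute this into $\mathrm dx_i=-\bar x_i(\beta\,\mathrm dq_i+q_i\,\mathrm d\beta)$, with $\mathrm dq=\alpha y$.

(b) Here $q_i=(\alpha t/\gamma)(1+\gamma y_i/t)$. The budget is tight for small $\alpha$, and it gives $x_i+x_k=\alpha f(1+o(1))$. The larger loan therefore has $\beta_jq=t+O(1)$, so $\alpha\beta_j\to\gamma$. Finally, $x_i/x_k=\mathrm e^{\alpha\beta_j(y_k-y_i)}$.

(c) This follows from the budget constraint. $\square$

### 5.3 The Construction

Fix $1<c<3/2$ and $M\ge1$, and choose $\theta$ with $c-1<\theta<1/2$. The MFIs $v$, $w^\pm$, and $o_k$ have base price $\theta$. Each $u_i$ has base price $L$, chosen below, and $\ell_k$ has base price $L+k$.

*The main village.* This is a linear village on $v,u_1,\dots,u_N$, with $e_j=0$ and $\beta=1$. Put $\sigma_0=\phi(\theta)$ and $\sigma=\phi(L)$. Lemma 5.2(a) gives $G_v=h\bar u$ and $G_{u_i}=(1-\rho)\bar u_{-i}-\rho gv$, where
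$$h=\frac\theta L\cdot\frac{N\sigma(L-1)}{\sigma_0+N\sigma L},\qquad g=\frac L\theta\cdot\frac{\sigma_0(1-\theta)}{N\sigma+\sigma_0\theta},\qquad\rho=\frac{N\sigma+\sigma_0\theta}{\sigma+(N-1)\sigma L+\sigma_0\theta}.$$
Take $N=\lceil\mathrm e^LL^{-3/2}\rceil$. As $L\to\infty$, we have $N\sigma\to0$ and $N\sigma L\to\infty$. Hence
$$gh\to\frac{1-\theta}{\theta}>1 .$$
This is where we use $c<3/2$. Fix $L\ge3$ with $N\ge2$ and $gh>1$. Then $0<\rho<1$, and we take $D,\Pi,A,Y,\varepsilon$ from Lemma 5.1.

*Links.* A link is a linear village on two MFIs, its *source* and its *follower*. The two values $t_i$ determine its $\beta$ and $e_j$. We use links $u_1\to\ell_1\to\dots\to\ell_D$ with $(t_{\rm source},t_{\rm follower})=(t,At)$, where each link has its own $t\ge3$. We also use two identical links $\ell_D\to w^\pm$ with values $(t+1,t)$, for a further $t\ge3$.

*Switches and floors.* Switches of capacity $f$ join $v$ to $w^-$ and to $w^+$. A switch of capacity $f_k$ joins $o_{k-1}$ to $o_k$, where $f_{k+1}=f_k/(4M)$. Every MFI has a floor village.

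*Supplies.* The supply $T_i$ is the sum of $\bar x_i$ over the linear villages of $i$, plus an offset $\alpha\nu_i$. For the observers, $T_{o_k}=\alpha f_k/(2M)$.

**Lemma 5.3.** *The remaining parameters can be chosen so that, for all small $\alpha$, the supplies are positive and satisfy (1), and the turns of Algorithm 1 form an $\varepsilon$-run.*

*Proof Sketch.* Make each link so weak that it barely affects its source. Then make the switches at $w^\pm$ large, and all switches sharp. The excess demand of each MFI has the sign of $R_i(y)-y_i$ outside a band of half-width $\varepsilon$. See Appendix A.3. $\square$

**Theorem 5.4.** *For every $1<c<3/2$ and every $M\ge1$, there is a microfinance market satisfying $(A_c)$, with a numbering of its MFIs, such that:*

1. *the market has an equilibrium point;*
2. *Algorithm 1 never stops, and its interest rates do not converge;*
3. *at the end of every round, some MFI faces a demand greater than $M$ times its supply.*

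*Proof.* Take the market of Lemma 5.3. It has an equilibrium point by Property 3.3. By Lemma 5.1, the rate of $v$ does not converge, and every round ends with $o_{k-1}-o_k\ge1$ for some $k$. Since $s(1)>1/2$, Lemma 5.2(b) shows that for small $\alpha$ the demand at $o_k$ then exceeds $\alpha f_k/2=MT_{o_k}$. A round without changes would end with every supply cleared, so the algorithm never stops.

It remains to return to the original units. Add a constant to all $e_j$ and all prices so that every $e_j>1$. Choose $\lambda$ so small that $ST_i>1$ for every $i$, and multiply all supplies and endowments by $S$. Condition (1) becomes $(A_c)$. $\square$

## 6 Implications for Policy Experiments

*Subsidies.* Suppose that a learned market satisfies the original assumption $(A_2)$. Theorem 4.2 covers every subsidy that multiplies $T_{\max}$ by at most $\sqrt{\mathrm e}\approx1.65$.

*Restarting after an intervention.* After a closure or a subsidy, the old equilibrium rates remain admissible. If the new market satisfies $(A_{3/2})$, the MFIs can start from those rates and approach a new equilibrium without coordinating their turns.

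*Scope.* Theorem 5.4 is a worst-case statement. Its market is large, has widely varying $d_j$ and $e_j$, and uses a particular numbering. It does not imply that the computations of [1] for Bangladesh and Bolivia failed. We leave open whether a random order of turns, or a common value of $e_j$, permits a constant below $3/2$.

## Appendix A: Complete Proofs

### A.1 Proof of Lemma 4.1

Write $Q=b(\mathrm e^{-a}-\mathrm e^{-b})$. The function $\phi$ increases on $[0,1]$ and then decreases, so $\phi(t')\ge\min\{\phi(b),\phi(\omega a)\}$. It therefore suffices to bound
$$\Delta_1=\phi(t)-\phi(b)/\omega\qquad\text{and}\qquad\Delta_2=\phi(t)-a\mathrm e^{-\omega a}$$
by $Q$. Both are strictly increasing in $\omega$, and $\omega\le\min\{1,b/t\}$.

*Case $t\le b$.* It suffices to prove the weak bounds at $\omega=1$. There, $\Delta_1=t\mathrm e^{-t}-b\mathrm e^{-b}\le Q$ because $a\le t\le b$. Since $\sqrt t\,\mathrm e^{-t}$ decreases for $t\ge1/2$,
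$$2\phi(t)\le2\sqrt{at}\,\mathrm e^{-a}\le(a+t)\mathrm e^{-a}.$$
Rearranging gives
$$\Delta_2=\phi(t)-\phi(a)\le t(\mathrm e^{-a}-\mathrm e^{-t})\le Q. \tag{5}$$

*Case $t>b$.* It suffices to prove the strict bounds at $\omega=b/t$. There,
$$\Delta_1=t(\mathrm e^{-t}-\mathrm e^{-b})<b(\mathrm e^{-t}-\mathrm e^{-b})\le Q .$$
Also $\Delta_2=J(t)$, where $J(t)=t\mathrm e^{-t}-a\mathrm e^{-ab/t}$. We claim that $J$ strictly decreases on $[\max\{a,b\},\infty)$. We have
$$tJ'(t)=t(1-t)\mathrm e^{-t}-a\,\phi(ab/t),$$
which is negative for $t\ge1$. If $\max\{a,b\}<t<1$, then $1/(4t)\le ab/t<1$, and so
$$a\,\phi(ab/t)\ \ge\ \frac{\mathrm e^{-1/(4t)}}{8t}\ >\ \frac{\mathrm e^{-t}}4\ \ge\ t(1-t)\mathrm e^{-t}.$$
The strict step says that $t-1/(4t)>\log(2t)$, which is $\sinh z>z$ for $z=\log(2t)>0$. This proves the claim.

If $a\le b$, then $J(t)<J(b)=\phi(b)-\phi(a)\le Q$ by (5). If $a>b$, then $J(t)\le J(a)=a(\mathrm e^{-a}-\mathrm e^{-b})<Q$. $\square$

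### A.2 Proof of Lemma 5.1

Put $\Gamma=gh$, and choose $D$ so that
$$(1-\rho)^D\le\rho,\qquad\Gamma\bigl(1-2(1-\rho)^D\bigr)\ge\frac{1+\Gamma}2,\qquad D\rho(\Gamma-1)\ge4 .$$
No other rule depends on the observers, so we omit them until the last step. We begin with the exact run, in which $\varepsilon=0$.

Call the chain *high* if $\ell_D\ge\Gamma+2$. For now, assume that it behaves as follows.

$(*)$ In round $\tau$, it sets $\ell_D=0$ if $\tau\le D$ or if $u_1$ ended round $\tau-D$ at its floor. Otherwise, it is high.

*The rise.* In rounds $1,\dots,D$, we have $v=w^-=w^+=-1$. The value of $v$ is still $-1$ in round $D+1$, since $v$ moves before $w^\pm$. While $v=-1$, the rule for $u_i$ replaces $g-u_i$ by $(1-\rho)(g-\bar u_{-i})$. Therefore
$$0\le g-u_i\le2g(1-\rho)^\tau\qquad\text{after round }\tau,\quad 1\le\tau\le D+2 .$$
In particular, $u_1$ is above its floor in these rounds, so the chain is high in rounds $D+1,\dots,2D+2$.

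As long as $v$ and $h\bar u$ are at most $\Gamma$, a high chain sets $w^-=v$ and $w^+\ge\Gamma$. The next turn of $v$ then replaces it by $\max\{v,h\bar u\}$. Thus, in round $D+2$, $v$ jumps to a value $H=h\bar u$ with $(1+\Gamma)/2\le H\le\Gamma$.

*The fall.* In round $D+3$, each new $u_i$ is at most $g(1-2\rho)$, which is at most its previous value. The update of the $u_i$ is order preserving, so they continue to be nonincreasing while $v=H$. Hence $h\bar u\le H$, and $v$ stays at $H$ whenever the chain was high in the previous round.

While $v=H$, each round lowers $\max_iu_i$ by at least $\rho g(H-1)$ or brings it to $-g$. By the choice of $D$, all $u_i$ are at their floors by round $2D+2$. Let $\tau_1\ge D+3$ be the round in which $u_1$ returns to its floor, and set $\Pi=\tau_1+D+1$.

*The reset.* The chain stays high through round $\Pi-2$. In round $\Pi-1$, we get $\ell_D=0$, $v=H$, $w^-=-1$, and $w^+=H$. In round $\Pi$, the $u_i$ stay at their floors. Then $v$ becomes $\operatorname{median}(-1,H,-\Gamma)=-1$, and $w^\pm$ become $-1$.

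*The choice of $A$.* The values of $u$ and $v$ above do not depend on $A$ or on the size of a high $\ell_D$. Let $\delta$ be the least positive value of $u_1+g$ in these $\Pi$ rounds, and put $A=\max\{2,(\Gamma+3)/\delta\}$. The map $z\mapsto\max\{0,Az-1\}$ fixes $0$. It sends both $[\delta,\infty)$ and $[\Gamma+2,\infty)$ into $[\Gamma+2,\infty)$. The chain is updated in reverse order, so a value advances one place per round. By induction on the rounds, $(*)$ holds. All $\ell_k$ are zero after rounds $\Pi-1$ and $\Pi$. The exact run thus returns to $\underline y$ after $\Pi$ rounds.

*Erasing errors.* Now start an exact run close to $\underline y$. By continuity, it stays close to the run above for $\Pi$ rounds. In round $\Pi-1$, the rule for $w^-$ is close to $-2$, so $w^-=-1$ exactly. In round $\Pi$, the rules for the $\ell_k$ are close to $-1$, and those for the $u_i$ are close to $-g-\rho g(H-1)$. These coordinates land exactly on their floors. Then $v$, $w^-$, and $w^+$ become exactly $-1$. So every start sufficiently close to $\underline y$ leads to $\underline y$ itself.

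All rules are Lipschitz. Hence there is a constant $C$ such that, over $\Pi$ rounds, errors of $\varepsilon$ per turn move a run by at most $C\varepsilon$. For small $\varepsilon$, a period that begins within $C\varepsilon$ of $\underline y$ therefore ends within $C\varepsilon$ of $\underline y$. By induction, an $\varepsilon$-run stays within $O(\varepsilon)$ of the periodic run forever.

*The observers.* Let $v(\tau)$ be the value of $v$ after round $\tau$ of the exact run, with $v(0)=-1$ and $v(\tau)=-3$ for $\tau<0$. After round $\tau$, we have $o_k=v(\tau-k)$. The sequence $v(\cdot)$ jumps up by at least $2$ at time $0$ and at times $D+2,\ D+2+\Pi,\ D+2+2\Pi,\dots$. For every $\tau\ge1$, one of these times lies in $[\tau-\Pi+1,\tau]$. So every round ends with $o_{k-1}-o_k\ge2$ for some $k$.

In an $\varepsilon$-run, the observers add an error of at most $\Pi\varepsilon$. Choose $\varepsilon$ so that every coordinate always differs from the exact run by less than $1/2$. Let $Y$ exceed all coordinates of the exact run by $1$. The three claims follow. $\square$

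### A.3 Proof of Lemma 5.3

*Links.* By Lemma 5.2(a), $G_{\rm follower}$ is a constant multiple of the source's coordinate. Call this constant the *gain*. As $t\to\infty$, the gains of the two kinds of link satisfy
$$\frac{At(t-1)}{t^2+At\,\mathrm e^{-(A-1)t}}\to A\qquad\text{and}\qquad\frac{t^2}{(t+1)^2+\mathrm e\,t}\to1 .$$
Their parameters $\beta$ are $(A-1)t$ and $1/(L+D-\theta)$, respectively. At either end $i$ of a link, $\kappa_i\le\beta\bar x_i\to0$. The coefficient in $G_i$ is at most the ratio $t_i/t_k$, which stays bounded. So a link's first-order term at its source tends to zero uniformly on $K$.

Write $\kappa_k$ and $A_k$ for the follower's coefficient and the gain of the link into $\ell_k$. Write $\kappa_w$ and $A_w$ for those of the links into $w^\pm$. Write $\kappa_u$ and $\kappa_v$ for the coefficients of the main village.

*Excess demands.* Choose the offsets
$$\nu_{u_i}=0,\quad\nu_{\ell_1}=\kappa_1(1-A_1g),\quad\nu_{\ell_k}=\kappa_k\ \ (k\ge2),\quad\nu_v=f,\quad\nu_{w^-}=2\kappa_w+f,\quad\nu_{w^+}=2\kappa_w .$$
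Leave out the floor villages for now. By Lemma 5.2, the excess demand of MFI $i$, divided by $\alpha$, converges uniformly on $K$ to $\zeta_i(y)$, where
$$\begin{aligned}
\zeta_{u_i}&=\kappa_u\bigl((1-\rho)\bar u_{-i}-\rho gv-u_i\bigr)+\text{load},\\
\zeta_{\ell_k}&=\kappa_k(A_k\ell_{k-1}-1-\ell_k)+\text{load},\\
\zeta_{w^-}&=\kappa_w(A_w\ell_D-2-w^-)-f\,s(w^--v),\\
\zeta_{w^+}&=\kappa_w(A_w\ell_D-2-w^+)+f\,s(v-w^+),\\
\zeta_v&=\kappa_v(h\bar u-v)+f\bigl[s(w^--v)+s(w^+-v)-1\bigr]+\text{load},\\
\zeta_{o_k}&=f_k\bigl[s(o_{k-1}-o_k)-\tfrac1{2M}\bigr]+\text{load}.
\end{aligned}$$
The load on $u_i$ or $\ell_k$ is the sum of the first-order terms of the links leaving it. The load on $v$ or $o_k$ comes from the switch to the next observer, if any. It lies in $[0,f_1]$ or $[0,f_k/(4M)]$, respectively.

*Parameters.* We make the following choices, in order. All bounds are uniform on $K$.

1. Choose the values $t$ link by link, from $u_1$ toward $w^\pm$. Take each so large that replacing the gain by its limit changes the expression in parentheses for the follower by at most $\varepsilon/4$. Also require that the link's load be at most $\kappa\varepsilon/4$ in absolute value, where $\kappa$ is the coefficient already fixed for its source.
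2. Put $f_1=\kappa_v\varepsilon/2$.
3. Choose $f$ so that $f/2-f_1$ exceeds the absolute values of the first terms of $\zeta_{w^-}$, $\zeta_{w^+}$, and $\zeta_v$.
4. Choose $\gamma$ so that $s(-\varepsilon)<1/(4M)$ and $f\,s(-\varepsilon)<\min\{\kappa_v,\kappa_w\}\,\varepsilon/2$.

*Signs.* We claim that for every $i$ and every $y\in K$,
$$|R_i(y)-y_i|\ge\varepsilon\quad\Longrightarrow\quad\zeta_i(y)\,\bigl(R_i(y)-y_i\bigr)>0. \tag{6}$$

For $u_i$ and $\ell_k$, this follows from choice 1, since at most two links leave any MFI.

For $w^-$, suppose first that $w^-\le\min\{v,\ell_D-2\}-\varepsilon$. The first term is at least $3\kappa_w\varepsilon/4$, and it outweighs the second by choice 4. If $w^-\ge v+\varepsilon$, the second term is below $-f/2$, and it outweighs the first by choice 3. If $w^-\ge\ell_D-2+\varepsilon$, both terms are negative. The argument for $w^+$ is symmetric.

For $v$, suppose that it is at least $\varepsilon$ below the median. Then two of $w^-,w^+,h\bar u$ are at least $v+\varepsilon$. If these are $w^-$ and $w^+$, the bracket exceeds $1/2$, and choice 3 applies. Otherwise, the first term is at least $\kappa_v\varepsilon$ and the bracket is at least $-s(-\varepsilon)$, so choices 2 and 4 apply. The case above the median is symmetric, using that the load is at most $f_1$.

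For $o_k$, if $o_k\le o_{k-1}-\varepsilon$, then the bracket is positive and the load is nonnegative. If $o_k\ge o_{k-1}+\varepsilon$, then the bracket is below $-1/(4M)$ and the load is at most $f_k/(4M)$. This proves (6).

The set on which the hypothesis of (6) holds is compact, so $|\zeta_i|$ is bounded away from zero on it. For small $\alpha$, the excess demand without the floor village therefore has the sign given by (6). Adding the floor village preserves a positive sign. By Lemma 5.2(c), it also preserves a negative sign when $y_i\ge\underline y_i+\varepsilon$.

*Supplies.* For small $\alpha$, every supply is positive. We have $T_v=\mathrm e^{-\theta}+\alpha f<\mathrm e^{1-c}$. Every other supply is at most $3\mathrm e^{-3}+O(\alpha)<\mathrm e^{-1/2}$. Thus (1) holds.

*The run.* For small $\alpha$, the floor village of $i$ has the largest $e_j$ in $V_i$. Hence all prices in $K$ are admissible, and Algorithm 1 starts exactly at $\underline y$.

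Suppose that its turns so far form an $\varepsilon$-run, and that MFI $i$ moves next. Put $R^*=\max\{\underline y_i,R_i(y)\}$, which does not depend on $y_i$. Setting $y_i=R^*+\varepsilon$ would continue the $\varepsilon$-run, so this state lies in $K$ by Lemma 5.1. The excess demand there is negative. If $R^*-\varepsilon>\underline y_i$, then $R^*=R_i(y)$, and likewise the excess demand at $y_i=R^*-\varepsilon$ is positive.

By Property 3.2, the clearing value lies above $\underline y_i$ and within $\varepsilon$ of $R^*$. Induction on the turns completes the proof. $\square$
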